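# Limits of Content-Aware Scheduling for Real-Time Tracking of Functions of Symmetric Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor polls independent, nonnegatively correlated symmetric Markov sources over unreliable channels. It learns the state of a source only when an update arrives. If each source is scored separately, the expected Age of Incorrect Information (AoII) depends only on the age of the last update, and the scheduler can ignore the received values. We ask how much these values can save when the monitor tracks an arbitrary function of the sources, called the goal. We first prove a converse for all schedulers and estimators. If the goal is tracked with error probability $\varepsilon$ using $\beta$ polls per slot on average, then it is $\varepsilon$-close to a randomized goal whose weighted total influence is at most $\sqrt{8\varepsilon\beta}$. We then determine the worst-case price of age-based scheduling for $n$ identical, sufficiently slow $N$-state sources with identical channels. Whatever can be tracked with error $\varepsilon$ at normalized rate $\varepsilon k^2$, $k\ge1$, can be tracked by an age-based scheduler with error $3\varepsilon$ at normalized rate $O(k\min\{n,N^{O(k)}\})$. This is tight up to the two implicit constants when $\varepsilon\le 1/100$ and $1000/\varepsilon\le k\le n$. Finally, for each fixed goal, we find the exact leading terms of the optimal error probability and AoII, with and without content awareness, in the limit of slow sources and then of a small budget.

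## I. Introduction

In real-time monitoring, a central entity collects updates from remote sources in order to carry out a task. The Age of Information (AoI) [1] measures how old these updates are. The Age of Incorrect Information (AoII) [2] measures how long the monitor has been wrong. It was proposed so that the content of the updates would affect scheduling decisions.

Kriouile and Assaad [3] studied the AoII for several symmetric Markov sources and a scheduler that cannot see them. They introduced a belief state and derived a Whittle index policy. Their analysis shows that the belief, the mean AoII and the index all depend on the history only through the age of the last update. Their scheduler therefore never reads the values it receives. This leaves open the question that motivates the metric: how much can a scheduler that does not see the sources gain from content?

Later works use content when the sources are asymmetric or dependent [4]–[6]. For correlated Wiener sources and a quadratic error, age-based scheduling is nearly optimal [7]. The closest work to ours is that of Holm et al. [8], where the monitor answers queries about functions of the state, such as a count or a maximum, with numerically computed policies. A related model, in which an algorithm probes an evolving input, was introduced for sorting and selection in [9]. We know of no earlier converse that covers all functions and all content-aware schedulers, and of no tight comparison between these schedulers and age-based ones.

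We keep the sources and channels of [3] and let the monitor track any function of the sources. The scheduler then faces a real trade-off between exploration and exploitation, because the received values determine which sources matter. Our contributions are the following.

- We prove that the polling rate of any scheme is at least quadratic in the total influence of a nearby goal (Theorem 1). The bound is non-asymptotic and allows heterogeneous sources and channels. For every nonconstant goal of binary sources, it is asymptotically tight within a factor of four.
- For identical, sufficiently slow sources and identical channels, we bound the rate that an age-based scheduler needs to match any other scheme within a factor of three in error probability. We give a matching example (Theorem 2). In the worst case, the rate is exponential in the square root of the content-aware rate, until the number of sources caps it.
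- For slow sources and a small budget, we obtain the exact gain from content for each fixed goal, in error probability and in AoII (Theorem 3).

Several ideas come from earlier work. The dynamics of [3] are the noise operator of the analysis of Boolean functions [10], [11]. Query algorithms were related to influences and noise sensitivity in [12], [13], and the square-root bound of [12] for monotone functions is a static relative of Theorem 1. Our proof adapts the Chapman–Robbins inequality [14] and the idea of passing to a smoothed function [15]. The step specific to tracking is to stop each likelihood ratio shortly before the present and to charge the remainder to recent polls. Theorem 2 uses Friedgut's junta argument [16] and a variant of the standard address function [11]. The rate allocation in Theorem 3 is a form of the square-root rule [17].

## II. System Model

### A. Network description

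There are $n$ independent sources. Source $i$ is a stationary Markov chain $X_i(t)$ on $\{0,\dots,N_i-1\}$, with $N_i\ge2$. In one slot it stays in its state with probability $p_i$ and moves to each other state with probability $r_i$. As in [3], $p_i\ge r_i>0$. We put
$$\theta_i=N_ir_i,\qquad \nu_i=1-p_i=(1-1/N_i)\theta_i .$$
Equivalently, the source is redrawn uniformly with probability $\theta_i$ in each slot. The vector $X(t)$ is uniform, and the process is reversible.

We write $d_i(t)=1$ if source $i$ is polled in slot $t$. The sample $X_i(t)$ is then delivered at time $t+1$ if $c_i(t)=1$. The $c_i(t)$ are independent Bernoulli variables of mean $\rho_i>0$, independent of the sources. The history $H(t)$ consists of the monitor's private random seed and the outcomes of all polls made before slot $t$.

### B. Penalty functions

A *goal* is a function $f$ from the joint state space to a finite set $\mathcal Y$. The monitor outputs an estimate $\hat Y(t)$ of $Y(t)=f(X(t))$. Following [2], the AoII $A(t)$ is the number of consecutive slots, ending with slot $t$, in which $\hat Y\ne Y$. We consider the two penalties
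$$\varphi_1(A)=\mathbf 1\{A\ge1\},\qquad \varphi_2(A)=A .$$

### C. Belief evolution

The $a$-step transition probability of source $i$ is
$$K_i^a(z,y)=(1-\theta_i)^a\,\mathbf 1\{y=z\}+\frac{1-(1-\theta_i)^a}{N_i}.$$

**Lemma 1.** *Let $s\le t$. Given $H(s)$, the variables $X_1(t),\dots,X_n(t)$ are independent. The law of $X_i(t)$ is $K_i^{a}(z,\cdot)$, where $z$ is the last sample of source $i$ in $H(s)$ and $t-a$ is the slot in which it was taken. If there is no sample, $a=\infty$.*

*Proof.* Fix the seed. Given the source paths, the probability of a history is a factor that does not depend on the paths, times the indicator that each path agrees with its delivered samples. The paths thus remain independent, each conditioned on its own samples. The Markov property concludes the proof. ∎

For $s=t$, we denote the sample by $\hat X_i(t)$ and its age by $a_i(t)$.

## III. Problem Formulation

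**Definition 1.** A *scheme* chooses the polls $d_i(t)$ and the estimate $\hat Y(t)$ as functions of $H(t)$. It is *age-based* if its polls depend only on the time, the seed, the past polls and their success or failure. Its estimate may still use all of $H(t)$.

Both index policies of [3] are age-based. The *rate* and the *mean penalties* of a scheme are
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,d_i(t),\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\varphi_j(A(t)).$$
The mean penalty is the *error probability* for $j=1$ and the *mean AoII* for $j=2$. Let $C_j(\beta)$ be its infimum over all schemes of rate at most $\beta$, and $C_j^{\rm age}(\beta)$ its infimum over the age-based ones. This average budget is the relaxed constraint of [3]. All our converses therefore hold under a per-slot constraint as well.

We identify each $y\in\mathcal Y$ with a coordinate vector of $\mathbb R^{\mathcal Y}$ and use the Euclidean norm $\|v\|^2=\frac12\sum_yv_y^2$. Distinct values are then at distance $1$, and probability vectors are at distance at most $1$. We write $x^{i\to y}$ for $x$ with its $i$-th coordinate replaced by $y$. Throughout, $X$ is a uniform state, and $X^i$ is obtained from $X$ by moving coordinate $i$ to a uniformly chosen different value.

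**Definition 2.** A *randomized goal* $g$ maps each state to a probability vector on $\mathcal Y$. It is *$\varepsilon$-close* to $f$ if $\mathbb E[1-g_{f(X)}(X)]\le\varepsilon$. Its influences and its weighted total influence are
$$\mathrm{Inf}_i(g)=\mathbb E\|g(X)-g(X^i)\|^2,\qquad S(g)=\sum_i\sqrt{\nu_i/\rho_i}\;\mathrm{Inf}_i(g).$$

In particular, $\mathrm{Inf}_i(f)$ is the probability that a change of source $i$ changes the goal.

## IV. Converse and Comparison with Age-Based Scheduling

### A. A converse for all schemes

**Theorem 1.** *Suppose that a scheme of rate at most $\beta$ tracks $f$ with error probability at most $\varepsilon$. Then there is a randomized goal $g$, $\varepsilon$-close to $f$, such that*
$$S(g)^2\le 8\,\varepsilon\beta. \tag{1}$$
*The same $g$ satisfies, for all real $\tau_1,\dots,\tau_n\ge0$,*
$$\sum_i\nu_i\tau_i\,\mathrm{Inf}_i(g)\le\varepsilon+2\beta\max_i\nu_i\rho_i\tau_i^2, \tag{2}$$
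*and*
$$\sum_i\frac{\theta_i}{\rho_i}\,\mathbb E\|g(X)-g(X^i)\|\le\beta. \tag{3}$$

*Proof.* See Appendix A. ∎

Passing from $f$ to a nearby $g$ is necessary, since a scheme may ignore any set of states of probability $\varepsilon$. A transmitter that saw the goal would need about one delivery per change of the goal, a rate linear in the influences. Inequality (1) shows that a scheduler that does not see the sources pays quadratically.

The first corollary is stated directly in terms of the goal process.

**Corollary 1.** *Under the assumptions of Theorem 1, for every integer $\tau\ge1$,*
$$\Pr\{Y(0)\ne Y(\tau)\}\le 6\varepsilon+4\beta\tau^2\max_i\nu_i\rho_i .$$

The mean AoII is at least the error probability, so Theorem 1 applies to it directly. The second corollary also accounts for how often the estimate changes, because a monitor can reset the AoII simply by trying different values.

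**Corollary 2.** *Consider a scheme of rate $\beta$, error probability $\varepsilon$ and finite mean AoII $\bar A$. Let $\sigma$ be the upper long-run expected fraction of slots in which $Y$ or $\hat Y$ changes. Then $\varepsilon^2\le2\sigma\bar A$, and some $g$ that is $\varepsilon$-close to $f$ satisfies $S(g)^4\le128\,\sigma\beta^2\bar A$.*

*Proof.* Both corollaries are proved in Appendix B. ∎

### B. The worst-case price of age-based scheduling

In this subsection, all sources have the same parameters $N$, $\theta$ and $\rho$. The *normalized rate* of a scheme of rate $\beta$ is $R=\rho\beta/\theta$. It is the mean number of deliveries in $1/\theta$ slots.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $0<\varepsilon<1$, $k\ge1$ and $\theta k\le c\rho$. Suppose that some scheme tracks $f$ with error probability at most $\varepsilon$ at normalized rate at most $\varepsilon k^2$. Then an age-based scheme tracks $f$ with error probability at most $3\varepsilon$ at normalized rate at most*
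$$Ck\,\min\{n,\ N^{Ck}\}.$$

*(b) Let $0<\varepsilon\le1/100$ and $1000/\varepsilon\le k\le n$. There is a goal with the following properties for all sufficiently small $\theta$. A scheme making at most one poll per slot tracks it with error probability at most $\varepsilon$ at normalized rate at most $\varepsilon k^2$. Every age-based scheme with error probability at most $3\varepsilon$ has normalized rate at least*
$$ck\,\min\{n,\ N^{ck}\}.$$

*Proof.* See Appendix C. ∎

In this range of parameters, a content-aware rate $R$ corresponds to a worst-case age-based rate of $N^{\Theta(\sqrt{R/\varepsilon})}$ when the number of sources is unrestricted. Once $\sqrt{R/\varepsilon}$ exceeds a large enough multiple of $\log_Nn$, the worst-case rate is $\Theta(n\sqrt{R/\varepsilon})$.

### C. Exact expressions for slow sources

We return to heterogeneous sources and set $r_i=\kappa\bar r_i$, where $\kappa\to0$ and $n,f,N_i,\bar r_i,\rho_i$ are fixed. Let
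$$q_i(x)=\bar r_i\,\#\{y: f(x^{i\to y})\ne f(x)\}.$$
Thus $\kappa q_i(x)$ is the probability that source $i$ makes a move that, taken alone, changes the goal in state $x$. For $j\in\{1,2\}$, define
$$\Gamma_j=\sum_i\mathbb E\Big[\big(q_i(X)/\rho_i^{\,j}\big)^{\frac1{j+1}}\Big],\qquad \Gamma_j^{\rm age}=\sum_i\big(\mathbb E[q_i(X)]/\rho_i^{\,j}\big)^{\frac1{j+1}} .$$

**Theorem 3.** *For every nonconstant goal and $j\in\{1,2\}$,*
$$\lim_{\beta\to0}\lim_{\kappa\to0}\frac{\beta^jC_j(\beta)}{\kappa}=\frac{\Gamma_j^{\,j+1}}{(j+1)!},\qquad \lim_{\beta\to0}\lim_{\kappa\to0}\frac{\beta^jC_j^{\rm age}(\beta)}{\kappa}=\frac{(\Gamma_j^{\rm age})^{j+1}}{(j+1)!}.$$
*Each inner limit may be read as a lower or an upper limit.*

*Proof.* See Appendix D. ∎

The limits are approached by the following policy. Its integer periods $T_i(x)$ are given in Appendix D.

**Algorithm 1 (content-dependent periods).**

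1. Initialize $\hat X$ arbitrarily. In slot $t$, output $f(\hat X(t))$.
2. For each $i$, let $s_i$ be the largest multiple of $T_i(\hat X(t))$ not exceeding $t$.
3. Poll source $i$ unless a sample of it taken in slot $s_i$ or later has been delivered.

For binary sources, $\kappa\Gamma_1^2=S(f)^2$. The optimal schemes therefore satisfy $S(f)^2\sim2\varepsilon\beta$ in this limit. Every $\varepsilon$-close $g$ tends to $f$ as $\varepsilon\to0$. Hence the constant $8$ in (1) cannot be lowered below $2$ for any nonconstant goal of binary sources.

## V. Examples

By Jensen's inequality, $\Gamma_j=\Gamma_j^{\rm age}$ if and only if every $q_i(x)$ is independent of $x$. This identifies the goals for which content brings no gain in the limit of Theorem 3. The full state vector is one of them.

Consider identical binary sources and channels, and a goal whose influences all equal $\iota$. In the limit of Theorem 3, the ratio $C_j^{\rm age}/C_j$ equals $\iota^{-j}$. For the alarm "at least $\ell$ sources are on", $\iota=\binom{n-1}{\ell-1}2^{1-n}$. This gives the following values.

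| Goal | $\iota$ | Gain in error probability | Gain in AoII |
|---|---|---|---|
| Full state, count or parity | $1$ | $1$ | $1$ |
| Majority, $n=11$ | $0.246$ | $4.06$ | $16.5$ |
| Majority, large odd $n$ | $\sim\sqrt{2/(\pi n)}$ | $\sim\sqrt{\pi n/2}$ | $\sim\pi n/2$ |
| Maximum | $2^{1-n}$ | $2^{n-1}$ | $4^{n-1}$ |

The limit is taken at fixed $n$, so larger networks may need slower sources to approach these gains. The first row agrees with the observation in [8] that the policy for a count query on binary chains depends only on the ages.

## VI. Conclusion

For independent symmetric Markov sources with $p_i\ge r_i$, we proved a quadratic lower bound on the polling rate that holds for every goal and every scheme. For identical slow sources and identical channels, it yields the worst-case price of age-based scheduling under the error probability. We also computed the asymptotic gain from content for each fixed goal, under both the error probability and the AoII.

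Theorem 1 does not characterize the optimal rate of every goal at a fixed accuracy, since finding the sources that matter can cost more than polling them. The extremal goal in Theorem 2 also treats its sources unequally. We leave open the worst-case price for goals that are invariant under a transitive group of permutations of the sources.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," arXiv:1907.06604.

[3] S. Kriouile and M. Assaad, "Minimizing the age of incorrect information for real-time tracking of Markov remote sources," arXiv:2102.03245.

[4] I. Cosandal, S. Ulukus, and N. Akar, "Joint age-state belief is all you need: Minimizing AoII via pull-based remote estimation," arXiv:2411.07179.

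[5] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248.

[6] I. Cosandal, S. Ulukus, and N. Akar, "When and which sensor to observe? Timely tracking of a joint Markov source," arXiv:2606.30623.

[7] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," arXiv:2312.16813.

[8] J. Holm et al., "Goal-oriented scheduling in sensor networks with application timing awareness," arXiv:2306.03750.

[9] A. Anagnostopoulos, R. Kumar, M. Mahdian, and E. Upfal, "Sorting and selection on dynamic data," *Theoret. Comput. Sci.*, vol. 412, 2011.

[10] I. Benjamini, G. Kalai, and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publ. Math. IHÉS*, vol. 90, 1999.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

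[12] R. O'Donnell and R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, 2007.

[13] O. Schramm and J. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. of Math.*, vol. 171, 2010.

[14] D. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[15] M. Ledoux, "Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space," *Bull. Sci. Math.*, vol. 118, 1994.

[16] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, 1998.

[17] M. Ammar and J. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

## Appendix A: Proof of Theorem 1

Fix a slot $t$, a state $x$ and integers $1\le\tau_i\le t$. Let $P_x$ and $\mathbb E_x$ denote probability and expectation given $X(t)=x$.

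By Lemma 1 and Bayes' rule, the density of $P_{x'}$ with respect to $P_x$ on $H(s)$, for $s\le t$, is
$$\prod_i\frac{K_i^{a_i}(z_i,x_i')}{K_i^{a_i}(z_i,x_i)}. \tag{4}$$
Here $z_i$ is the last sample of source $i$ in $H(s)$, and $a_i\ge1$ is its age at time $t$. All denominators are positive.

Let $L_i^y$ be the density of $P_{x^{i\to y}}$ with respect to $P_x$ on $H(t-\tau_i+1)$. This history contains only samples whose age at time $t$ is at least $\tau_i$.

**Lemma 2.** *For all real numbers $\psi_i(y)$,*
$$\mathbb E_x\Big[\Big(\sum_i\frac1{N_i}\sum_y\psi_i(y)(L_i^y-1)\Big)^2\Big]\le\sum_i\frac1{\theta_i\tau_iN_i}\sum_y\psi_i(y)^2 .$$

*Proof.* We first show that different sources give orthogonal terms. Let $i\ne l$ and $\tau_i\ge\tau_l$. The conditional expectation of $L_l^{y'}$ given $H(t-\tau_i+1)$ is the density of $P_{x^{l\to y'}}$ on that history. By (4), its product with $L_i^y$ is the density for the state in which both coordinates are changed. Hence $\mathbb E_x[L_i^yL_l^{y'}]=1$, which is the required orthogonality.

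It remains to bound the term of one source. We drop its index and put $\xi=1-(1-\theta)^\tau$. Let $Z$ be the state of this source at time $t-\tau$. Under $P_x$, the law of $Z$ is $K^\tau(x,\cdot)$.

Consider the $\sigma$-field generated by the seed, the channel variables and all source paths up to time $t-\tau$. It contains $H(t-\tau+1)$, and the density on it is $K^\tau(Z,y)/K^\tau(Z,x)$. Conditional expectation does not increase variance. It therefore suffices to bound the variance of
$$\Xi=\frac1N\sum_y\psi(y)\frac{K^\tau(Z,y)}{K^\tau(Z,x)}=\frac{(1-\xi)\psi(Z)+\xi\bar\psi}{N\,K^\tau(Z,x)},$$
where $\bar\psi$ is the uniform mean of $\psi$. Let $v$ be the uniform variance of $\psi$. We have $\mathbb E_x\Xi=\bar\psi$. Since $K^\tau\ge\xi/N$,
$$\mathbb E_x\Xi^2\le\frac1{\xi N}\sum_z\big((1-\xi)\psi(z)+\xi\bar\psi\big)^2=\frac{\bar\psi^2+(1-\xi)^2v}{\xi}.$$
Thus the variance of $\Xi$ is at most $\frac{1-\xi}{\xi}(\bar\psi^2+v)$. Finally, $\xi\ge\theta\tau(1-\theta)^\tau$, so $\frac{1-\xi}{\xi}\le\frac1{\theta\tau}$. ∎

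**Step 1: old samples are charged to the error.** Put $U=\hat Y(t)$ and
$$\tilde\Delta_i^y=\mathbb E_x[U(L_i^y-1)],\qquad Q=\sum_i\frac{\theta_i\tau_i}{N_i}\sum_y\|\tilde\Delta_i^y\|^2,$$
$$V=\sum_i\frac{\theta_i\tau_i}{N_i}\sum_y\tilde\Delta_i^y(L_i^y-1).$$
Lemma 2, applied to each coordinate of $V$, gives $\mathbb E_x\|V\|^2\le Q$. Since $\mathbb E_xV=0$, we also have $Q=\mathbb E_x\langle U-f(x),V\rangle$. The Cauchy–Schwarz inequality yields
$$Q\le\mathbb E_x\|U-f(x)\|^2=P_x\{\hat Y(t)\ne Y(t)\}. \tag{5}$$

**Step 2: recent samples are charged to the rate.** Define
$$g_t(x)=\mathbb E_xU,\qquad \Delta_i^y=g_t(x^{i\to y})-g_t(x).$$
Let $\bar L_i^y$ be the density of $P_{x^{i\to y}}$ on the full history $H(t)$. Then $\Delta_i^y=\mathbb E_x[U(\bar L_i^y-1)]$.

Let $B_i(t)$ be the event that a sample of source $i$ taken in one of the slots $t-\tau_i+1,\dots,t-1$ is delivered. By (4), $\bar L_i^y=L_i^y$ outside $B_i(t)$. Both densities have mean one, so they have the same integral over $B_i(t)$. This integral is $b=P_{x^{i\to y}}(B_i(t))$.

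It follows that $\Delta_i^y-\tilde\Delta_i^y$ is $b$ times a difference of two probability vectors, and has norm at most $b$. As $\|\Delta_i^y\|\le1$,
$$\|\tilde\Delta_i^y\|^2\ge\|\Delta_i^y\|^2-2P_{x^{i\to y}}(B_i(t)).$$
We insert this into (5) for $y\ne x_i$ and average over $x$. Since $X^i$ is uniform,
$$\sum_i\nu_i\tau_i\big(\mathrm{Inf}_i(g_t)-2\Pr(B_i(t))\big)\le\Pr\{\hat Y(t)\ne Y(t)\}. \tag{6}$$
Any source may be omitted from the nonnegative sum $Q$. Hence (6) also holds when some $\tau_i$ are zero.

**Step 3: time averages.** Choose a sequence of horizons along which $\frac1T\sum_{t<T}g_t$ converges to some $g$, and each $\frac1T\sum_{t<T}\mathbb E\,d_i(t)$ converges to some $\beta_i$. This choice does not depend on the $\tau_i$. The limit $g$ is $\varepsilon$-close to $f$, and $\sum_i\beta_i\le\beta$.

The limiting time average of $\Pr(B_i(t))$ is at most $(\tau_i-1)\rho_i\beta_i$. Since $\mathrm{Inf}_i$ is convex, (6) gives
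$$\sum_i\nu_i\tau_i\,\mathrm{Inf}_i(g)\le\varepsilon+2\sum_i\nu_i\rho_i\beta_i\,\tau_i(\tau_i-1)$$
for all nonnegative integers $\tau_i$.

For a real $\tau\ge0$, let $\tau'$ be its random rounding to an adjacent integer, with mean $\tau$. The variance of $\tau'$ is at most $\tau$, so $\mathbb E[\tau'(\tau'-1)]\le\tau^2$. Averaging over such roundings proves (2).

Taking $\tau_i=s/\sqrt{\nu_i\rho_i}$ in (2) gives $S(g)\le\varepsilon/s+2\beta s$ for every $s>0$. Optimizing over $s$ proves (1).

**Step 4: proof of (3).** The norm of $\Delta_i^y$ is at most the total variation distance $\frac12\mathbb E_x|\bar L_i^y-1|$. We average over $x$ and $y\ne x_i$, and condition on $H(t)$. With $a=a_i(t)$ and $z=\hat X_i(t)$, Lemma 1 gives
$$\mathbb E\|g_t(X)-g_t(X^i)\|\le\mathbb E\sum_{y\ne y'}\frac{|K_i^a(z,y)-K_i^a(z,y')|}{2(N_i-1)}=\mathbb E(1-\theta_i)^{a_i(t)},$$
where the sum runs over ordered pairs. Each delivery contributes at most $\sum_{a\ge1}(1-\theta_i)^a\le1/\theta_i$ to the sum over time of $(1-\theta_i)^{a_i(t)}$. The limiting time average of the right-hand side is thus at most $\rho_i\beta_i/\theta_i$. Convexity gives (3). ∎

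## Appendix B: Proof of Corollaries 1 and 2

We use the orthogonal (Efron–Stein) decomposition $g=\sum_{D\subseteq[n]}g^D$ [11, Ch. 8]. The component $g^D$ depends only on the coordinates in $D$ and has mean zero in each of them. Put $w_D=\mathbb E\|g^D(X)\|^2$. Then
$$I_i:=(1-1/N_i)\,\mathrm{Inf}_i(g)=2\sum_{D\ni i}w_D .$$
If $X'$ is obtained from $X$ by redrawing each coordinate $i$ independently with probability $\xi_i$, then
$$\mathbb E\|g(X)-g(X')\|^2=2\sum_D\Big(1-\prod_{i\in D}(1-\xi_i)\Big)w_D\le\sum_i\xi_iI_i. \tag{7}$$

For Corollary 1, let $\mathcal Q(u)=\mathbb E\|u(X(0))-u(X(\tau))\|^2$. The identity in (7) holds for any vector-valued function $u$ and shows that $\mathcal Q(u)\le2\,\mathbb E\|u(X)\|^2$. By Jensen's inequality, $\mathbb E\|f(X)-g(X)\|^2\le\varepsilon$. Therefore
$$\Pr\{Y(0)\ne Y(\tau)\}=\mathcal Q(f)\le2\mathcal Q(g)+4\varepsilon .$$
By (7), $\mathcal Q(g)\le\tau\sum_i\nu_i\mathrm{Inf}_i(g)$. Inequality (2) with $\tau_i=\tau$ concludes the proof.

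For Corollary 2, divide the erroneous slots before time $T$ into maximal runs, of lengths $\ell_1,\dots,\ell_K$. Every run that does not start at time zero starts with a change of $Y$ or $\hat Y$. Moreover, $\sum_h\ell_h^2\le2\sum_{t<T}A(t)$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E\sum_h\ell_h\Big)^2\le\mathbb E[K]\;\mathbb E\sum_h\ell_h^2 .$$
Dividing by $T^2$ gives $\varepsilon^2\le2\sigma\bar A$ in the limit. Squaring (1) gives the second claim. ∎

## Appendix C: Proof of Theorem 2

### Part (a)

Take $g$ from Theorem 1 and use the notation of Appendix B. Put $h_i=\sum_{D\ni i}g^D$, which is $g$ minus its average over coordinate $i$, and let $b_i=\mathbb E\|h_i(X)\|$. We have $\|h_i\|\le1$ pointwise. Inequalities (1) and (3) give
$$\sum_iI_i\le3\varepsilon k,\qquad \sum_ib_i\le\varepsilon k^2. \tag{8}$$

**Step 1: selecting the sources.** We follow Friedgut [16]. Let $d=\lceil1800k\rceil$. By (8),
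$$\sum_{|D|>d}w_D\le\frac{3\varepsilon k}{2d}\le\frac{\varepsilon}{1200}. \tag{9}$$

Let $T_\lambda$ be the operator that keeps each coordinate with probability $\lambda$ and redraws it otherwise. The general hypercontractivity theorem [11, Ch. 10] states that $\|T_\lambda u\|_2\le\|u\|_{4/3}$ for real functions $u$ on the uniform space $\{0,\dots,N-1\}^n$, when $\lambda^{-2}=3\sqrt N$. It extends to vector-valued $u$, because $\|T_\lambda u\|\le T_\lambda\|u\|$ pointwise. Since $T_\lambda g^D=\lambda^{|D|}g^D$,
$$\sum_{D\ni i,\ |D|\le d}w_D\le(3\sqrt N)^d\big(\mathbb E\|h_i\|^{4/3}\big)^{3/2}\le(3\sqrt N)^d\,b_i^{3/2}. \tag{10}$$

Define
$$\zeta=\big(1200\,k^2(3\sqrt N)^d\big)^{-2},\qquad J=\{i:b_i>\zeta\}.$$
By (8), $|J|\le\varepsilon k^2/\zeta\le N^{Ck}$. Also by (8), the sum of (10) over $i\notin J$ is at most $\varepsilon/1200$. Together with (9), this shows that $g_J=\mathbb E[g(X)\mid X_J]$ satisfies
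$$\mathbb E\|g(X)-g_J(X)\|^2\le\varepsilon/600. \tag{11}$$

**Step 2: the scheme.** Put $u=3600\,\theta k/\rho$, which is at most one if $c\le1/3600$. In every slot, poll each source of $J$ independently with probability $u$. This rule is age-based, and its normalized rate is $3600k|J|$. Initialize $\hat X$ uniformly at random. Output a value of largest probability in $G=g_J(\hat X(t))$.

Given the ages, the pair $(X_J(t),\hat X_J(t))$ is distributed as in (7), with $\xi_i=1-(1-\theta)^{a_i(t)}$. As $t\to\infty$, the limit of $\mathbb E\,\xi_i$ is at most $\theta/(\rho u)=1/(3600k)$. The influences of $g_J$ do not exceed those of $g$. By (7) and (8),
$$\limsup_t\mathbb E\|g_J(X(t))-G\|^2\le\varepsilon/1200 .$$
The sources outside $J$ are independent of $(X_J(t),\hat X_J(t))$. This difference is therefore orthogonal to the one in (11), and
$$\limsup_t\mathbb E\|g(X(t))-G\|^2\le\varepsilon/400 .$$

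If the output is wrong, then $G_{Y(t)}\le1/2$. In that case, either $g_{Y(t)}(X(t))\le3/5$ or $\|g(X(t))-G\|^2\ge1/200$. By Markov's inequality, the error probability is at most $2.5\varepsilon+0.5\varepsilon=3\varepsilon$. ∎

### Part (b)

**Step 1: the goal.** Let $m=\lfloor k/1000\rfloor$ and $B=\min\{N^m,\lfloor n/(2m)\rfloor\}$. Let $\gamma$ be the least positive integer with $N^{-\gamma}\le50\varepsilon$. The assumptions imply $\gamma\le m$ and $\gamma+m+Bm\le n$. We use three disjoint groups of sources and ignore the others.

- *Gate.* These $\gamma$ sources form a number in base $N$. The gate is open if this number is less than $\lceil50\varepsilon N^\gamma\rceil$. It is open with probability $w\in[50\varepsilon,100\varepsilon]$.
- *Address.* These $m$ sources form a number in base $N$, taken modulo $B$. Each residue has probability at least $1/(2B)$.
- *Data.* There are $B$ blocks of $m$ sources each.

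The goal equals a special symbol if the gate is closed. Otherwise it equals the sum, modulo $N$, of the addressed block.

**Step 2: a content-aware scheme.** Divide time into frames of $T=\lfloor1/(1000\,\theta m)\rfloor$ slots. At the start of a frame, read the gate digits from the most significant one until the comparison is decided. If the gate is open, read the address and then the addressed block. Sources are read one at a time, each being polled until a delivery or the end of the frame. Output the result for the rest of the frame.

The mean duration of the reading is at most $3m/\rho$. As $\theta\to0$, it occupies a vanishing fraction of the frame, and the probability that a source changes during it vanishes.

If $Y(t)\ne Y(t+1)$, then the gate is open at one of these two times. Furthermore, one of the at most $3m$ sources that determine the goal at that time is redrawn. By reversibility,
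$$\Pr\{Y(t)\ne Y(t+1)\}\le6wm\theta\le600\,\varepsilon m\theta .$$
Summing over a frame bounds the error probability by $0.6\varepsilon+o(1)$.

The comparison needs at most two digits on average. The normalized rate is therefore at most
$$1000m(2+2mw)+o(1)\le2k+0.2\,\varepsilon k^2+o(1),$$
which is less than $\varepsilon k^2$ for small $\theta$.

**Step 3: age-based schemes.** Consider an age-based scheme of normalized rate $R'\le Bm^2/8$. Call a source *fresh* if its age is at most $\tau=2/(\theta m)$. The long-run mean number of fresh sources is at most $R'\theta\tau\le Bm/4$. On average, at least $B/2$ blocks therefore have at most $m/2$ fresh sources.

The ages in such a block add up to at least $1/\theta$. By Lemma 1, the conditional law of its sum given $H(t)$ is a mixture that gives weight at least $1-1/e$ to the uniform law. This remains true if the current gate and address are revealed. When the gate is open and this block is addressed, any estimate is wrong with probability at least $\frac12(1-1/e)$.

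For an age-based scheme, the ages are independent of the gate and the address. Its error probability is thus at least
$$w\cdot\frac1{2B}\cdot\frac B2\cdot\frac{1-1/e}{2}>3\varepsilon .$$
An error probability of at most $3\varepsilon$ consequently requires
$$R'>\frac{Bm^2}{8}\ge\frac m{32}\min\{n,N^m\}.$$
Since $m\ge k/2000$, the proof is complete. ∎

## Appendix D: Proof of Theorem 3

Put $\Phi_j(a)=\sum_{h=1}^a\varphi_j(h)$, so that $\Phi_1(a)=a$ and $\Phi_2(a)=a(a+1)/2$. We have
$$\sum_{a=1}^\ell\Phi_j(a)\ge\frac{\ell^{j+1}}{(j+1)!}, \tag{12}$$
and the ratio of the two sides tends to one as $\ell\to\infty$.

### Lower bounds

Fix $\beta$ and an integer $L$. The constants in $O(\cdot)$ may depend on both, but not on the scheme. We may assume that the mean penalty is $O(\kappa)$, since otherwise there is nothing to prove.

Divide time into blocks $(t_0,t_0+L]$, and let $x=X(t_0)$. The *quiet run* of a block is the continuation of the scheme from $H(t_0)$, with the same seed and channel variables, when all sources stay at $x$. With probability $1-O(\kappa)$, independently of the quiet run, no source changes and the real run equals the quiet run. Below, expectations are also averaged over the blocks up to a horizon that tends to infinity.

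Let $E$ be the event that the quiet run has a wrong estimate in the block. The assumption on the penalty gives $\Pr(E)=O(\kappa)$. Let $n_i$ be the number of deliveries from source $i$ in the quiet run, and put $v_i=(n_i+1)/L$. The rate constraint gives
$$\mathbb E\sum_i\frac{v_i}{\rho_i}\le\beta+O(\kappa)+\frac1L\sum_i\frac1{\rho_i}. \tag{13}$$

Consider the event that the only change in the block is a move of source $i$ to $y$ between slots $s-1$ and $s$, where $f(x^{i\to y})\ne f(x)$. Its probability given the quiet run is $\kappa\bar r_i(1-O(\kappa))$. The real history agrees with the quiet one until a sample of source $i$ taken in slot $s$ or later is delivered. Outside $E$, we thus have $A(t)\ge t-s+1$ at each time $t\ge s$ of the block before that delivery.

At a given time $t$, summing the penalty over these $s$ gives at least $\Phi_j(a)$. Here $a$ is the age of source $i$ in the quiet run, capped at $t-t_0$. Over the block, these ages form at most $n_i+1$ sequences $1,2,\dots$ of total length $L$. By (12) and convexity, the mean of $\Phi_j(a)$ over the block is at least $v_i^{-j}/(j+1)!$.

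Since $v_i\ge1/L$, the event $E$ affects the resulting bound by $O(\kappa^2)$. The mean penalty is therefore at least
$$\frac{\kappa}{(j+1)!}\,\mathbb E\sum_i\frac{q_i(x)}{v_i^{\,j}}-O(\kappa^2). \tag{14}$$
Hölder's inequality gives
$$\Gamma_j^{\,j+1}\le\Big(\mathbb E\sum_i\frac{q_i(x)}{v_i^{\,j}}\Big)\Big(\mathbb E\sum_i\frac{v_i}{\rho_i}\Big)^j .$$
We combine this with (13) and (14), let $\kappa\to0$ and then let $L\to\infty$. This yields
$$\liminf_{\kappa\to0}\frac{C_j(\beta)}{\kappa}\ge\frac{\Gamma_j^{\,j+1}}{(j+1)!\,\beta^j}.$$
For an age-based scheme, the $v_i$ are independent of $x$. We may then replace $q_i(x)$ by $\mathbb E[q_i(X)]$ in (14), and the same argument gives $\Gamma_j^{\rm age}$.

### Upper bounds

Fix $0<\eta<1/2$ and run Algorithm 1 with
$$u_i(x)=\frac{(1-2\eta)\beta}{\Gamma_j}\big(q_i(x)/\rho_i^{\,j}\big)^{\frac1{j+1}}+\frac{\eta\beta}{n},\qquad T_i(x)=\Big\lceil\frac1{\rho_iu_i(x)}\Big\rceil .$$
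Let $T^*$ be the largest period. It does not depend on $\kappa$.

While $\hat X$ stays at $x$, source $i$ follows a *periodic pattern*. From each multiple of $T=T_i(x)$, it is polled until a delivery or the end of the period. The rate of this pattern is at most $1/(\rho_iT)$. Let $G_i(T)$ be its long-run mean of $\Phi_j(a_i)$. The intervals between deliveries differ from $T$ by amounts with geometric tails. Hence $G_i(T)\sim T^j/(j+1)!$ as $T\to\infty$.

Call an interval of $W>T^*$ slots *clean* if, for every $i$, one of its last $W-T^*$ slots has $c_i=1$. A clean interval contains a delivered sample of every source, whatever the source paths. The probability that an interval is not clean decreases exponentially in $W$.

A clean interval without any source change ends with $\hat X=X$, and hence with $A=0$. For a large fixed length and small $\kappa$, this event has probability at least $1/2$, independently over disjoint intervals. Thus $A(t)$ has an exponential tail, uniformly in $t$ and in small $\kappa$.

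Now take $W=\lceil\kappa^{-1/10}\rceil$, and consider the three intervals of length $W$ that precede slot $t$. The following events contribute $o(\kappa)$ to $\mathbb E\,\varphi_j(A(t))$.

- $A(t)>W$, by the exponential tail.
- $A(t)\le W$ and one of the three intervals is not clean.
- $A(t)\le W$ and at least two source changes occur in the three intervals. This contributes $O(\kappa^2W^3)$.

Outside these events, $A(t)=0$ unless exactly one change occurs and it lies in the last interval. Suppose that it takes $x$ to $x^{i\to y}$ between slots $s-1$ and $s$. Then $\hat X=x$ from the end of the first interval until the change is delivered. During the last interval, polling therefore follows the periodic pattern of $x$ until that delivery.

The penalty at time $t$ is zero if the goal is unchanged or the change has been delivered. Otherwise it is $\varphi_j(t-s+1)$. Summing over $s$, $y$ and $i$, and averaging over time, bounds the mean penalty by
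$$\kappa\sum_i\mathbb E\big[q_i(X)\,G_i(T_i(X))\big]+o(\kappa). \tag{15}$$

With probability $1-o(1)$, the three intervals are clean and contain no change. The rate is therefore at most
$$\sum_i\mathbb E\,u_i(X)+o(1)=(1-\eta)\beta+o(1),$$
so the scheme is feasible for small $\kappa$.

As $\beta\to0$, all periods tend to infinity. The sum in (15) is then at most
$$(1+o(1))\,\frac{\Gamma_j^{\,j+1}}{(j+1)!\,(1-2\eta)^j\beta^j}.$$
Letting $\eta\to0$ proves the first limit.

For the second limit, define $u_i$ with $\mathbb E[q_i(X)]$ and $\Gamma_j^{\rm age}$ in place of $q_i(x)$ and $\Gamma_j$. The periods then do not depend on $x$, so Algorithm 1 is age-based, and the same computation applies. ∎
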